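\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EB}{\mathcal{E}^{\mathrm{Bayes}}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Learning to Benchmark Revisited:\\ A Short Proof of the Parametric Rate, and When It Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the Bayes misclassification error from $N$ training samples. The main theorem of Noshad, Xu and Hero (2019) asserts that their ensemble of $\eps$-ball estimators has mean squared error (MSE) $O(N^{-1})$ whenever the class densities are smooth and bounded away from zero. This theorem cannot be proved as stated, because it is false: for two identical, equally likely uniform classes the MSE has exact order $N^{-1/2}$.

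We give a short, self-contained proof of a corrected theorem for the same estimator. In the absence of boundary effects, the rate $O(N^{-1})$ holds if and only if a linear margin condition holds. For each pair of smooth densities, that condition holds for almost every value of the priors. We also show that the boundary hypothesis cannot be dropped, and that no other estimator attains $O(N^{-1})$ for all smooth densities.
\end{abstract}

\section{Introduction}

This paper studies how fast the smallest achievable classification error can be learned from data. Let $(X,T)$ be an observation in $\mathbb{R}^d$ with a label in $\{1,2\}$. Class $j$ has prior probability $p_j$ and conditional density $f_j$. Writing $U=f_1/f_2$, the Bayes error is
\begin{equation}\label{eq:bayes}
\EB=\int\min(p_1f_1,p_2f_2)\,dx=\E_{f_2}\big[\min(p_2,\,p_1U(X))\big].
\end{equation}

One line of work estimates divergences that bound \eqref{eq:bayes} \citep{berisha2016}. For smooth divergence functionals, weighted ensembles cancel the leading bias terms and reach the parametric MSE rate $O(N^{-1})$ \citep{moon2018}. \citet{nxh2019} proposed to estimate \eqref{eq:bayes} itself, a task they named \emph{learning to benchmark}, by inserting an ensemble estimate of $U$. Their main theorem (Theorem~8, in their Section~3.1) claims $L^2$ convergence at the parametric rate. Its proof, the only one we know of, imports a bias expansion from \citet{noshad2018}, an ensemble theorem from \citet{moon2018}, and a Lipschitz lemma and a variance bound from \citet{noshad2017}. The variance bound is applied to a quantity for which it does not hold (Remark~\ref{rem:gap}).

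The difficulty is the corner of the minimum in \eqref{eq:bayes}, and it is familiar from related problems. The closest work is that of \citet{anderson2012}, who showed that the kernel estimate of $\int\min(f_1,f_2)$ acquires an extra bias from the set $\{f_1=f_2\}$. \citet{luedtke2016} analyze the analogous effect of ties on the value of an optimal treatment rule. In Gaussian white noise, the $L_1$ norm of a smooth function has a slower than parametric minimax rate \citep{lepski1999,han2020}. Without regularity assumptions, estimates of the Bayes error can converge arbitrarily slowly \citep{antos1999}. The standard way to control the corner is a margin condition \citep{mammen1999,audibert2007}.

Since the claimed theorem is false, we prove its convergence assertion and determine when its rate is correct. The estimator, bandwidths and weights are left unchanged. Our contributions are the following.
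\begin{itemize}
\item We prove $L^2$ convergence, with the parametric rate under a linear margin condition and a boundary hypothesis (Theorem~\ref{thm:upper}). The proof uses Taylor's formula, binomial moments and the Efron--Stein inequality. The margin condition holds automatically for almost every prior (Corollary~\ref{cor:ae}).
\item We show that the margin condition is necessary (Theorem~\ref{thm:lower}), which gives a counterexample to the original statement in every dimension (Corollary~\ref{cor:counter}). A boundary hypothesis is also needed when $d\ge4$ (Theorem~\ref{thm:cube}).
\item We show that every estimator misses the parametric rate on some fixed pair of $C^\infty$ densities (Theorem~\ref{thm:any}).
\end{itemize}

Section~\ref{sec:binary} describes the learner and states the positive results, Section~\ref{sec:limits} states the negative ones, and Section~\ref{sec:conclusion} concludes. The whole proof of the corrected rate is Appendix~\ref{app:upper}. The other appendices show why the correction is needed.

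\section{Benchmark Learning for Binary Classification}\label{sec:binary}

We recall the construction of \citet{nxh2019} in Sections~\ref{sec:ratio} and~\ref{sec:learner}, and give its convergence rate in Section~\ref{sec:convergence}.

\subsection{Density Ratio Estimator}\label{sec:ratio}

Let $X_1,\dots,X_n\sim f_1$ and $Y_1,\dots,Y_m\sim f_2$ be independent. Put $N=n+m$, $\eta=m/n$, $\hat p_1=n/N$ and $\hat p_2=m/N$. Fix nodes $0<\xi_1<\dots<\xi_L$ and real weights with
\begin{equation}\label{eq:weights}
\sum_{l=1}^Lw_l=1,\qquad \sum_{l=1}^Lw_l\xi_l^k=0\quad(k=1,\dots,d).
\end{equation}
Our results hold for every solution of \eqref{eq:weights}. In particular they cover the minimum norm weights of \citet{nxh2019}, with arithmetic or Chebyshev nodes. We discard nodes of weight zero; by \eqref{eq:weights}, at least two nodes remain. The radii are $\eps_l=\xi_l\,n^{-1/(2d)}$.

\begin{definition}
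Let $A_{l,i}$ count the points $X_j$, and $D_{l,i}$ the points $Y_j$, in the closed ball $B(Y_i,\eps_l)$. The center is counted, so $D_{l,i}\ge1$. The base and ensemble estimates of $U(Y_i)$ are
\[
\hU_{l,i}=\eta\,\frac{A_{l,i}}{D_{l,i}},\qquad \hU_i=\sum_{l=1}^Lw_l\hU_{l,i}.
\]
\end{definition}

\subsection{Ensemble Learner of Bayes Error}\label{sec:learner}

With $u_+=\max(u,0)$, the ensemble benchmark learner is
\begin{equation}\label{eq:F}
\cF=\min(\hat p_1,\hat p_2)-\frac1m\sum_{i=1}^m\Big[(\hat p_2-\hat p_1\hU_i)_+-(\hat p_2-\hat p_1)_+\Big]
=\frac1m\sum_{i=1}^m\min(\hat p_2,\,\hat p_1\hU_i).
\end{equation}

\noindent\textbf{Assumptions:}

\smallskip\noindent\textbf{A.1.} The common support $\cX$ is a compact convex subset of $\mathbb{R}^d$ with nonempty interior, or the torus $\mathbb{R}^d/\mathbb{Z}^d$. On $\cX$ we have $0<C_L\le f_1,f_2\le C_U$.

\smallskip\noindent\textbf{A.2.} Both densities have continuous partial derivatives up to order $d$ on $\cX$, boundary included.

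\smallskip\noindent\textbf{A.3.} We have $0<p_1<1$, and $m=m(n)$ is deterministic with $\hat p_1-p_1=O(n^{-1/2})$.

\medskip
Assumption A.2 follows from the H\"older condition of the original theorem. A link such as A.3 is implicit there, since $\cF$ sees the priors only through $\hat p_1$. The original theorem does not specify the support, and its proof takes no account of balls that cross the boundary. We make the relevant hypothesis explicit, and assume it only where stated.

\smallskip\noindent\textbf{A.4.} (No boundary effect.) At least one of the following holds: $d\le2$; $\cX$ is the torus; the partial derivatives of $U$ of orders $1,\dots,d-1$ vanish on $\partial\cX$.

\medskip
The last alternative is a weaker form of the boundary condition in \citet{noshad2017}. Set $\beta_n=0$ if A.4 holds and $\beta_n=n^{-1/d}$ otherwise. Finally, define the decision threshold and the margin function by
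\[
\tau=p_2/p_1,\qquad M(t)=\Pr\big(|U(Y_1)-\tau|\le t\big).
\]
Exact ties $U=\tau$ count towards $M(t)$.

\subsection{Convergence Analysis}\label{sec:convergence}

The next theorem is the corrected form of the main theorem of \citet{nxh2019}.

\begin{theorem}\label{thm:upper}
Assume A.1--A.3. Let $\kappa\in[0,1]$ and $K<\infty$ satisfy $M(t)\le Kt^\kappa$ for all $t>0$. Then
\[
\E\big[(\cF-\EB)^2\big]=O\big(n^{-(1+\kappa)/2}+\beta_n^2\big).
\]
The choice $\kappa=0$, $K=1$ is always available, so $\cF\to\EB$ in $L^2$. If A.4 holds and $M(t)=O(t)$, the MSE is $O(1/n)$.
\end{theorem}

\begin{proof}
Each $\hU_i$ has bias $O(n^{-1/2})$ and fluctuations $O(n^{-1/4})$, away from the boundary. The summand in \eqref{eq:F} is linear on each side of the threshold, so a fluctuation adds bias only when it crosses the threshold. Appendix~\ref{app:upper} gives the full argument.
\end{proof}

The margin condition excludes no pair of densities. It excludes only a null set of priors for each pair.

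\begin{corollary}\label{cor:ae}
Let $f_1,f_2$ satisfy A.1, A.2 and A.4. For Lebesgue almost every $p_1\in(0,1)$, and sample sizes as in A.3, the MSE of $\cF$ is $O(1/n)$.
\end{corollary}

\begin{proof}
The distribution function $H$ of $U(Y_1)$ does not depend on the priors. Being monotone, it has a finite derivative at almost every $\tau$. At such a point, $M(t)\le H(\tau+t)-H(\tau-2t)=O(t)$. The map $\tau\mapsto p_1=1/(1+\tau)$ preserves null sets.
\end{proof}

Random labels and arbitrary open supports are treated in Remarks~\ref{rem:labels} and~\ref{rem:support}, after the proof.

\section{Limits of the Parametric Rate}\label{sec:limits}

We now show that neither the margin condition nor A.4 can be removed, and that changing the learner does not restore the original claim.

\subsection{Necessity of the Margin Condition}

\begin{theorem}\label{thm:lower}
Under A.1--A.3 there are $c,C>0$ such that, for all large $n$,
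\begin{equation}\label{eq:lower}
\EB-\E[\cF]\ \ge\ c\,n^{-1/4}M\big(c\,n^{-1/4}\big)-C\big(n^{-1/2}+\beta_n\big).
\end{equation}
Under A.1--A.4, the MSE of $\cF$ is $O(1/n)$ if and only if $M(t)=O(t)$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:counter}
Let $f_1=f_2=1$ on $[0,1]^d$, $p_1=p_2=1/2$ and $m=n$. For every $d$ and all nodes and weights satisfying \eqref{eq:weights}, the MSE of $\cF$ has exact order $n^{-1/2}$. Hence Theorem~8 of \citet{nxh2019} is false as stated.
\end{corollary}

\begin{proof}
Here $U\equiv\tau=1$, so A.1--A.4 hold and $M\equiv1$. Apply \eqref{eq:lower}, and Theorem~\ref{thm:upper} with $\kappa=0$. Constant densities meet all the bounds and smoothness hypotheses of the original theorem.
\end{proof}

Excluding ties of positive probability is not enough. On the torus, take equal priors, $f_2=1$ and $f_1=1+\frac12\sin^3(2\pi x_1)$. Then $M(t)$ has order $t^{1/3}$ as $t\to0$, and the two theorems give an MSE of exact order $n^{-2/3}$.

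\begin{remark}\label{rem:gap}
Appendix~C of \citet{nxh2019} uses the bound $\V[\hU_i\mid Y_i]=O(1/n)$, citing Theorem~2.2 of \citet{noshad2017}. That theorem concerns an estimator averaged over all sample points. A single $\hU_i$ is built from about $\sqrt n$ points, and its conditional variance has exact order $n^{-1/2}$, by Lemma~\ref{lem:point} and \eqref{eq:varlower}.
\end{remark}

\subsection{Effect of the Support Boundary}

\begin{theorem}\label{thm:cube}
Let $d\ge4$, $\cX=[-\frac12,\frac12]^d$, $f_1=1+\frac12x_1+x_2$, $f_2=1$, $p_1=p_2=1/2$ and $m=n$. Then A.1--A.3 hold and $M(t)\le2t$, but the MSE of $\cF$ is at least $c\,n^{-3/d}$ for some $c>0$ and all large $n$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:cube}.
\end{proof}

\subsection{Arbitrary Benchmark Learners}

A minimax lower bound allows the bad density to change with $n$. The following result gives one fixed density, so it also excludes an $O(1/n)$ bound whose constant depends on the densities.

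\begin{theorem}\label{thm:any}
Let $\cX=[0,1]^d$, $f_2=1$, $p_1=p_2=1/2$ and $m=n$. For every sequence of estimators $\widehat E_n$ there is a $C^\infty$ density $f_1$, with values in $[\frac12,\frac32]$ and equal to $1$ near $\partial\cX$, such that
\[
\limsup_{n\to\infty}\ n\,\E\big[(\widehat E_n-\EB)^2\big]=\infty.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:any}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ensemble benchmark learner is consistent, but smoothness alone does not give it, or any other learner, the parametric MSE rate. Without boundary effects, an elementary argument shows that it has this rate exactly when the margin function is $O(t)$, and hence for almost every prior. We have not determined the exact rate when A.4 fails. We have also not treated more than two classes, although Theorem~\ref{thm:any} shows that a general multi-class statement needs an additional hypothesis too.

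\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Throughout, $n$ is large, and $c,C$ are positive constants that depend on neither $n$ nor the point $x$. Put
\[
h=n^{-1/(2d)},\qquad\sigma=n^{-1/4},\qquad\text{so that}\quad h^d=\sigma^2,\quad nh^d=\sigma^{-2}.
\]
Write $\E_x$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm given $Y_1=x$, and let $Z=\hU_1-U(x)$.

Every point of a convex body is the apex of a cone of fixed aperture and height inside the body. Hence, for $x\in\cX$ and small $0\le t<t'$,
\begin{equation}\label{eq:shell}
\vol\{y\in\cX:\ t<|y-x|\le t'\}\ge c\,(t'^d-t^d).
\end{equation}
The same is true on the torus.

Call $x$ \emph{regular} if $B(x,\eps_L)\subset\cX$. Under the second or third alternative of A.4, call every point regular. Let $\cR$ be the set of regular points. Its complement is empty or is a boundary layer of volume $O(h)$. Now $h(\sigma+h)\le2(\sigma^2+h^2)$, and $h^2=n^{-1/d}$ is at most $\sigma^2$ when $d\le2$. So in all cases
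\begin{equation}\label{eq:layer}
(\sigma+h)\vol(\cX\setminus\cR)\le C(\sigma^2+\beta_n).
\end{equation}

\begin{lemma}\label{lem:point}
For $x\in\cR$ we have $|\E_xZ|\le C\sigma^2$ and $\|Z\|_4\le C\sigma$. For every $x\in\cX$ we have $\|Z\|_4\le C(\sigma+h)$ and $\|\hU_{l,1}\|_4\le C$.
\end{lemma}

\begin{proof}
Fix $l$. Let $a$ and $b$ be the masses of $B(x,\eps_l)$ under $f_1$ and $f_2$, and let $r_l=a/b\le C_U/C_L$. By A.1 and \eqref{eq:shell}, $na$ and $mb$ have exact order $\sigma^{-2}$. The counts $A=A_{l,1}$ and $D=D_{l,1}$ are independent, with $A\sim\mathrm{Bin}(n,a)$ and $D-1\sim\mathrm{Bin}(m-1,b)$. Shifting the index in the binomial sum gives
\begin{equation}\label{eq:inverse}
\frac{\E_xD^{-k}}{k!}\le\E_x\frac1{D(D+1)\cdots(D+k-1)}
=\frac{\Pr\big(\mathrm{Bin}(m+k-1,b)\ge k\big)}{m(m+1)\cdots(m+k-1)\,b^k}\le\frac1{(mb)^k}.
\end{equation}
The equality with $k=1$ yields
\begin{equation}\label{eq:mean}
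\E_x\hU_{l,1}=r_l\big(1-(1-b)^m\big)=r_l+O\big(e^{-c\sqrt n}\big).
\end{equation}
Next, since $\eta na=r_lmb$,
\[
\hU_{l,1}-r_l=\frac{\eta(A-na)-r_l(D-mb)}{D}.
\]
A binomial variable with mean $\mu$ has eighth central moment at most $C(1+\mu)^4$, and $|\E_xD-mb|\le1$. So the numerator has $L^8$ norm at most $C/\sigma$. By \eqref{eq:inverse}, $\|1/D\|_8\le C\sigma^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fluct}
\|\hU_{l,1}-r_l\|_4\le C\sigma.
\end{equation}

By \eqref{eq:mean} and \eqref{eq:fluct}, it remains to show that $\sum_lw_lr_l-U(x)$ is $O(h)$ on $\cX$ and $O(h^d)$ on $\cR$. The number $r_l$ is the $f_2$-weighted average of the Lipschitz function $U$ over $B(x,\eps_l)\cap\cX$. This gives the first bound.

If $B(x,\eps_L)\subset\cX$, then $r_l=R(\eps_l)$, where
\[
R(\eps)=\int_{|u|\le1}f_1(x+\eps u)\,du\Big/\int_{|u|\le1}f_2(x+\eps u)\,du.
\]
By A.1 and A.2, $R$ has $d$ derivatives on $[0,\eps_L]$, bounded uniformly in $x$. Thus
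\[
R(\eps)=U(x)+\sum_{k=1}^{d-1}c_k(x)\eps^k+O(\eps^d),
\]
and the constraints \eqref{eq:weights} cancel the middle sum.

At any other regular point, the third alternative of A.4 holds and some $z\in\partial\cX$ lies within $\eps_L$ of $x$. Taylor's formula at $z$ gives $U=U(z)+O(h^d)$ on $B(x,\eps_L)\cap\cX$. So each $r_l$ equals $U(x)+O(h^d)$.
\end{proof}

For the variance we use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{blm2013}. If $S$ and $S_1,\dots,S_N$ are square integrable functions of $N$ independent variables, and $S_j$ does not depend on the $j$th variable, then $\V[S]\le\sum_j\E(S-S_j)^2$. \citet{nxh2019} also use Efron--Stein at this point. We combine it with a classical covering argument from kernel regression \citep{devroye1980,spiegelman1980}.

\begin{lemma}\label{lem:var}
$\V[\cF]\le C/n$.
\end{lemma}

\begin{proof}
A ball of radius $\eps_l$ can be partitioned into at most $5^d$ sets of diameter at most $\eps_l$. If one of these sets contains $k$ of the points $Y_i$, each of them has $D_{l,i}\ge k$. Hence, for every $z$,
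\begin{equation}\label{eq:cover}
\sum_{i:\,|Y_i-z|\le\eps_l}\frac1{D_{l,i}}\le5^d.
\end{equation}
Let $S=m\cF=\sum_i\min(\hat p_2,\hat p_1\hU_i)$. Each term is a $1$-Lipschitz function of $\hU_i$ that vanishes at $0$. We delete one sample point at a time, keeping $\eta$, $\hat p_1$, $\hat p_2$ and the radii fixed.

Deleting $X_j$ lowers $\hU_{l,i}$ by $\eta/D_{l,i}$ if $|Y_i-X_j|\le\eps_l$, and leaves it unchanged otherwise. By \eqref{eq:cover}, $S$ changes by at most $5^d\eta\sum_l|w_l|$.

Write $i\sim_lj$ if $i\ne j$ and $|Y_i-Y_j|\le\eps_l$. Deleting $Y_j$ removes the $j$th term. It also raises $\hU_{l,i}$ by $\hU_{l,i}/(D_{l,i}-1)\le2\hU_{l,i}/D_{l,i}$ for each $i\sim_lj$. So $S$ changes by at most
\[
|\hU_j|+2\sum_l|w_l|\,Q_{l,j},\qquad\text{where}\quad Q_{l,j}=\sum_{i:\,i\sim_lj}\frac{\hU_{l,i}}{D_{l,i}}.
\]
Each $i$ has $D_{l,i}-1$ neighbors $j$. By Cauchy--Schwarz and \eqref{eq:cover},
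\[
\sum_jQ_{l,j}^2\le5^d\sum_j\sum_{i:\,i\sim_lj}\frac{\hU_{l,i}^2}{D_{l,i}}\le5^d\sum_i\hU_{l,i}^2.
\]
Lemma~\ref{lem:point} gives $\E\hU_{l,i}^2\le C$. Therefore $\V[S]\le C(n+m)$, and we divide by $m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:var}, only the bias remains. The terms of \eqref{eq:F} are identically distributed and $\E|\hU_1|\le C$, so
\begin{equation}\label{eq:prior}
\E[\cF]=p_1\,\E\min(\tau,\hU_1)+O(|\hat p_1-p_1|),\qquad \EB=p_1\,\E\min(\tau,U(Y_1)).
\end{equation}
Let $\Delta(x)=|U(x)-\tau|$. Let $s(x)=1$ if $U(x)<\tau$, and $s(x)=-1$ otherwise. Checking these two cases gives the identity
\[
\min(\tau,U)-\min(\tau,U+Z)=(sZ-\Delta)_+-Z\,\one\{U<\tau\}.
\]
With $\rho(x)=\E_x(sZ-\Delta)_+$, it follows that
\begin{equation}\label{eq:exact}
\EB-\E[\cF]=p_1\int_\cX\big(\rho-\one\{U<\tau\}\,\E_xZ\big)f_2\,dx+O(|\hat p_1-p_1|).
\end{equation}
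By Lemma~\ref{lem:point}, the integrand is $O(\sigma+h)$ outside $\cR$, and $\E_xZ=O(\sigma^2)$ on $\cR$. Using \eqref{eq:layer} and A.3, we obtain
\begin{equation}\label{eq:bias}
\EB-\E[\cF]=p_1\int_\cR\rho f_2\,dx+O(\sigma^2+\beta_n).
\end{equation}
On $\cR$, the bound $\|Z\|_4\le C\sigma$ gives
\[
0\le\rho\le\E_x\big[|Z|\,\one\{|Z|>\Delta\}\big]\le C\min(\sigma,\ \sigma^4/\Delta^3).
\]
As in \citet{audibert2007}, split the integral over the sets $\{\Delta\le\sigma\}$ and $\{2^{j-1}\sigma<\Delta\le2^j\sigma\}$, $j\ge1$. Then
\[
\int_\cR\rho f_2\,dx\le C\sigma\sum_{j\ge0}8^{-j}M(2^j\sigma)\le CK\sigma^{1+\kappa}.
\]
Since $\kappa\le1$, the bias is $O(\sigma^{1+\kappa}+\beta_n)$. Squaring and adding the variance proves the theorem.
\end{proof}

\begin{remark}[Random labels]\label{rem:labels}
Here and in Appendix~\ref{app:lower}, A.3 serves only to bound $\eta$, $1/\eta$ and the error term in \eqref{eq:prior}. Suppose instead that $N$ labeled pairs are drawn i.i.d., with $\cF=0$ if a class is empty. The event $|\hat p_1-p_1|>\frac12\min(p_1,p_2)$ has exponentially small probability, and $|\cF|\le N\sum_l|w_l|$, so this event is negligible. Outside it, condition on the labels and use $\E(\hat p_1-p_1)^2\le1/N$. This gives Theorems~\ref{thm:upper} and~\ref{thm:lower} with $N$ in place of $n$.
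\end{remark}

\begin{remark}[Arbitrary supports]\label{rem:support}
Let $\cX\subset\mathbb{R}^d$ be any open set on which the densities lie in $[C_L,C_U]$ and have bounded continuous derivatives up to order $d$. At every point, \eqref{eq:inverse} gives
\[
\E_x\hU_{l,1}^2\le\eta^2\big(na\,\E_xD^{-1}+(na)^2\,\E_xD^{-2}\big)\le\eta r_l+2r_l^2\le C.
\]
So Lemma~\ref{lem:var} still holds, and the integrand in \eqref{eq:exact} is bounded. Lemma~\ref{lem:point} is unchanged where $B(x,\eps_L)\subset\cX$. Hence the MSE bound of Theorem~\ref{thm:upper} holds with
\[
\beta_n=\vol\{x\in\cX:B(x,\eps_L)\not\subset\cX\}+|\hat p_1-p_1|.
\]
The volume tends to zero, because $\cX$ is open and $\vol\cX\le1/C_L$. Thus $\cF\to\EB$ in $L^2$ on every such support, as soon as $\hat p_1\to p_1\in(0,1)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $x\in\cR$ and condition on $Y_1=x,Y_2,\dots,Y_m$. Then $\hU_1=\sum_{j=1}^ng(X_j)$ is a sum of i.i.d.\ terms, where
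\[
g(z)=\eta\sum_l\frac{w_l}{D_{l,1}}\,\one\{|z-x|\le\eps_l\}.
\]
The function $g$ equals $\eta w_L/D_{L,1}$ on the shell $\eps_{L-1}<|z-x|\le\eps_L$, which has $f_1$-mass at least $c\sigma^2$ by \eqref{eq:shell}. It vanishes outside $B(x,\eps_L)$, on a set of mass at least $1/2$. So the conditional variance of $g(X_1)$, which is half the conditional mean of $(g(X_1)-g(X_2))^2$, is at least $c\sigma^2D_{L,1}^{-2}$. Averaging over $Y_2,\dots,Y_m$ and using Jensen's inequality,
\begin{equation}\label{eq:varlower}
\E_xZ^2\ge\V[\hU_1\mid Y_1=x]\ge c\,n\sigma^2\,(\E_xD_{L,1})^{-2}\ge c\sigma^2.
\end{equation}

H\"older's inequality gives $\E_xZ^2\le(\E_x|Z|)^{2/3}(\E_xZ^4)^{1/3}$. Together with Lemma~\ref{lem:point}, this yields $\E_x|Z|\ge c\sigma$. Since $|\E_xZ|\le C\sigma^2$, there is $c_0>0$ with
\[
\rho(x)\ge\E_x(sZ)_+-\Delta=\tfrac12\big(\E_x|Z|+s\,\E_xZ\big)-\Delta\ge2c_0\sigma-\Delta.
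\]
Thus $\rho\ge c_0\sigma$ on $\cR\cap\{\Delta\le c_0\sigma\}$, and
\[
\int_\cR\rho f_2\,dx\ge c_0\sigma\big(M(c_0\sigma)-C_U\vol(\cX\setminus\cR)\big).
\]
Now \eqref{eq:layer} and \eqref{eq:bias} give \eqref{eq:lower}.

Assume A.4. If $M(t)=O(t)$, the MSE is $O(1/n)$ by Theorem~\ref{thm:upper}. Conversely, if the MSE is $O(1/n)$, then the bias is $O(n^{-1/2})$. By \eqref{eq:lower}, $M(cn^{-1/4})\le Cn^{-1/4}$ for all large $n$. The function $M$ is nondecreasing and at most $1$, and consecutive values of $n^{-1/4}$ differ by a factor less than $2$. Hence $M(t)=O(t)$. \qed

\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

Write $\ell(x)=\frac12x_1+x_2$, so that $U=1+\ell$, $\tau=1$ and $\Delta=|\ell|\le\frac34$. Assumptions A.1--A.3 are clear, and integrating first over $x_2$ gives $M(t)\le2t$.

Let $x+v_\eps(x)$ be the centroid of $B(x,\eps)\cap\cX$, and put $\zeta(x)=\sum_lw_l\,\ell(v_{\eps_l}(x))$. Since $U$ is affine and $f_2=1$, \eqref{eq:mean} gives $\E_xZ=\zeta(x)+O(e^{-c\sqrt n})$. By \eqref{eq:exact} and Jensen's inequality,
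\begin{equation}\label{eq:cube}
2\big(\EB-\E[\cF]\big)\ge\int_\cX(s\zeta-|\ell|)_+\,dx-\int_{\{\ell<0\}}\zeta\,dx-O\big(e^{-c\sqrt n}\big).
\end{equation}

\textbf{The second integral.} Let $\eps<1/4$. The $k$th coordinate $v_{\eps,k}$ is odd in $x_k$, is even in the other variables, and vanishes unless $|x_k|>\frac12-\eps$. Therefore
\[
\int_{\{\ell<0\}}\ell(v_\eps)\,dx=\frac12\int_{\{x_1<0,\ |x_2|<|x_1|/2\}}v_{\eps,1}\,dx+\int_{\{x_2<0\}}v_{\eps,2}\,dx.
\]
In the first term on the right, $v_{\eps,1}$ does not depend on $x_2$, so integrating over $x_2$ gives a factor $|x_1|$. Split both terms according to which coordinates lie within $\eps$ of $\pm\frac12$, and substitute $|x_k|=\frac12-\eps u_k$, $u_k\in[0,1]$, for those coordinates. On each piece, $v_\eps$ is $\eps$ times a function of the $u_k$ alone. The Jacobian is a power of $\eps$, each remaining coordinate contributes $1-2\eps$, and the factor $|x_1|$ equals $\frac12-\eps u_1$. The total is thus a polynomial in $\eps$ with no constant term. By \eqref{eq:weights}, $\int_{\{\ell<0\}}\zeta\,dx=O(h^{d+1})$.

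\textbf{The first integral.} Fix a compact interval $J\subset(\xi_{L-1},\xi_L)$ of positive length. Consider the points with $x_1=-\frac12+hu$, $u\in J$, and $|x_k|\le\frac13$ for $k\ge2$. Only the largest ball around such a point leaves the cube, and only through the face $x_1=-\frac12$. So $\zeta(x)=w_Lh\,\chi(u)$ for a fixed continuous function $\chi>0$ on $J$, and $|\zeta|\ge2c_1h$ for some $c_1>0$.

Now restrict $x_2$ so that $0<|\ell(x)|\le c_1h$ and $s(x)$ has the sign of $w_L$. This leaves an interval of length $c_1h$ near $\frac14$. The resulting set has volume at least $ch^2$, and on it $s\zeta-|\ell|\ge c_1h$. The first integral is therefore at least $ch^3$.

Since $d+1>3$, \eqref{eq:cube} gives $\EB-\E[\cF]\ge ch^3$ for large $n$. The MSE is at least the square of this, and $h^6=n^{-3/d}$. \qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

We combine the random sign mixture of \citet{ingster1987} with the Baire category argument familiar from the uniform boundedness principle.

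Consider the Fr\'echet space of $C^\infty$ functions supported in $Q=[\frac14,\frac34]^d$. Let $G_0$ consist of those $g$ that satisfy $\int g=0$ and $|g|\le\frac12$ and vanish on some subcube of $Q$ of positive volume. Its closure $G$ is a complete metric space. For $g\in G$ and $f_1=1+g$, the Bayes error is $\mathcal{E}(g)=\frac12-\frac14\int|g|$. Truncating $\widehat E_n$ to $[0,1]$ does not increase its error, so we assume it takes values there. Then $R_n(g)=\E_g(\widehat E_n-\mathcal{E}(g))^2$ is continuous on $G$ and at most $1$.

Suppose the theorem fails. Then the closed sets $\{g:\sup_nnR_n(g)\le K\}$, $K\in\mathbb{N}$, cover $G$. By Baire's theorem, one of them contains a nonempty open subset $W$ of $G$. Choose $g\in W\cap G_0$, and a closed cube $I$ in the interior of a subcube on which $g$ vanishes. Fix a smooth $\psi$ supported in the interior of $I$, with $\int\psi=0$ and $\int\psi^2=1$, and let $\alpha=\int|\psi|>0$.

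For $k\ge1$, cut $I$ into $k$ equal slabs along the first axis. Let $\psi_j$ be $\psi$ compressed along that axis into the $j$th slab, so that $\int\psi_j=0$, $\int|\psi_j|=\alpha/k$ and $\int\psi_j^2=1/k$. Put
\[
g_\omega=g+\delta\sum_{j=1}^k\omega_j\psi_j,\qquad\omega\in\{-1,1\}^k,\qquad\delta=k^{1/4}n^{-1/2}.
\]
For fixed $k$ and large $n$, we have $\delta\le1$ and every $g_\omega$ lies in $W$. Moreover $\mathcal{E}(g)-\mathcal{E}(g_\omega)=\alpha\delta/4$.

Let $\Lambda$ be the likelihood ratio of the uniform mixture of the sample laws under the $g_\omega$ to the sample law under $g$. Since $g=0$ on $I$,
\[
\E_g\Lambda^2=4^{-k}\sum_{\omega,\omega'}\Big(1+\frac{\delta^2}{k}\langle\omega,\omega'\rangle\Big)^n
\le\cosh^k\Big(\frac{n\delta^2}{k}\Big)\le\exp\Big(\frac{n^2\delta^4}{2k}\Big)=e^{1/2}.
\]
The triangle and Cauchy--Schwarz inequalities now give
\[
\frac{\alpha\delta}4\le2^{-k}\sum_\omega\E_{g_\omega}\big|\widehat E_n-\mathcal{E}(g_\omega)\big|+\E_g\Big[\Lambda\,\big|\widehat E_n-\mathcal{E}(g)\big|\Big]\le(1+e^{1/4})\sqrt{K/n}.
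\]
Thus $\alpha k^{1/4}\le4(1+e^{1/4})\sqrt K$ for every $k$, a contradiction. \qed

\end{document}
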